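# A Short Regret Proof, with a Correction, for Budget-Constrained and Deadline-Driven Bandits with Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sawwan and Wu study a bandit problem with random costs, a budget, delayed rewards and a deadline. Their main theorem is an explicit logarithmic regret bound for their algorithm, BD-UCB. That theorem is false as stated: every algorithm violates it on one of two simple instances. We give a short, self-contained proof of a corrected bound that allows all delay distributions of the model. The proof counts only the pulls that return instantly and applies one concentration lemma. It recovers the original inequality, with its exact constants, in the undelayed model and in a class of delayed instances. Examples show that the corrections are needed.**

***Index Terms*—Budgeted bandits, censored rewards, delayed feedback, regret analysis, upper confidence bound.**

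## I. Introduction

In a Multi-Armed Bandit (MAB) problem, a player learns which action is best by trying the actions. The task becomes harder when each trial draws on a limited budget, and when its outcome arrives late or not at all.

Sawwan and Wu [1] combine these features in a three-phase model. The player pulls arms until the budget runs out, waits for outstanding rewards, and loses whatever has not arrived by a deadline. They propose an Upper Confidence Bound (UCB) algorithm, BD-UCB. Their Theorem 2 asserts an explicit $O(\log B)$ regret bound for budget $B$.

That statement cannot be proved at full strength, because it is false. While pulling arms, the player may be unable to distinguish a reward that will arrive before the deadline from one that will never arrive. A valid bound must therefore depend on how long the surviving rewards take.

This paper makes three contributions:

- We give a short proof of a corrected regret bound for BD-UCB (Theorem 2).
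- We derive the exact inequality of [1] in the undelayed model and in a class of delayed instances (Corollary 1).
- We refute the unrestricted statement for every algorithm (Proposition 1), and give an example for each correction.

## II. Related Work

Without delays, BD-UCB is the UCB-BV1 algorithm of Ding *et al.* [2], which builds on Auer *et al.* [3]. The analysis in [1] uses an induction for the optimal reward, another induction leading to two-sided estimates of the depletion time, and a two-part regret decomposition. Xia *et al.* [4] give a more direct reduction from budgeted regret to pull counts. Our Theorem 1 is a version of their reduction, with its proof included. The ratio estimate (7) comes from [1], [2]. Infinite scores for poorly sampled arms are used by Cayci *et al.* [5].

For delayed feedback, Joulani *et al.* [6] observe that rewards remain i.i.d. in their order of arrival, a fact we also use. Their regret bound involves the number of outstanding rewards, which can grow linearly here. Lancewicki *et al.* [7] prove bounds in terms of delay quantiles, and explain informally why regret can be charged to rounds with short delays. Identity (8) is an exact form of that idea for zero delay. The ambiguity behind our counterexample is akin to one studied by Manegueu *et al.* [8].

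Lemma 1 uses the peeling method, as in Garivier and Moulines [9]. Krishnamurthy [10] gives a short general template for UCB proofs, but for a fixed horizon and immediate feedback.

The individual tools are thus known, and the simplification lies in their combination. We need no induction on the budget, no lower estimate of the expected depletion time, and no concentration bound for the number of observed rewards. We also avoid analyzing the estimated loss probability separately, by rewriting the score as in (1).

## III. Background and Problem Formulation

### A. Environment and Constraints

There are $K\ge2$ arms, a budget $B>K$ and a deadline $T$. A pull of arm $i$ draws a reward $r\in[0,1]$, a cost $c\in\{1/w,2/w,\dots,1\}$ and a delay $d\in\{0,1,\dots\}\cup\{\infty\}$. All draws are independent, and their laws depend only on the arm.

The mean reward is $\mu^r(i)$ and the mean cost is $\mu^c(i)\ge\sigma>0$. The delays satisfy
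$$\kappa(i):=P_i(d=0)\ge\kappa>0,\qquad \gamma(i):=P_i(d>T)\le\gamma<1 .$$
The cost of a pull at round $t$ is seen at once. Its reward is seen, with the name of the arm, at the end of round $t+d$.

### B. Phases of the Problem

In Phase 1 the player pulls an arm $a_t$ in every round. This phase ends at the first round $\tau$ at which the total cost reaches or exceeds $B$. Hence $3\le\tau\le\lceil wB\rceil$. As in [1], we assume $\tau\le T$.

If the last pull overruns the budget, it earns nothing, although we still assign it an unseen reward and delay. The number $t_a(B)$ of paid pulls is therefore $\tau-1$ or $\tau$. In Phase 2 the player collects arriving rewards until round $T$. In Phase 3 nothing is observed.

### C. Expected Regret and Metrics

Put
$$v_i=(1-\gamma(i))\mu^r(i),\qquad \rho=\max_i\frac{v_i}{\mu^c(i)},\qquad \Delta_i=\rho-\frac{v_i}{\mu^c(i)} .$$
The maximizing arm $i^*$ is assumed unique, as the constants of [1] require. The regret is
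$$\mathit{Regret}(B)=\rho B-\mathbb E\sum_{t\le t_a(B)}v_{a_t}.$$

TABLE I: Further Notation

| Symbol | Meaning |
|---|---|
| $N_i$ | Number of pulls of arm $i$ in rounds $1,\dots,\tau$ |
| $H$ | Expected length $\mathbb E\tau$ of Phase 1 |
| $m_t(i)$ | Number of pulls of arm $i$ before round $t$ |
| $\hat\mu^c_t(i)$ | Average cost of those pulls |
| $n_t(i)$ | Number of rewards of arm $i$ observed before round $t$ |
| $Y_t(i)$ | Sum of those rewards |

## IV. The Solution of the Problem

BD-UCB estimates $\gamma(i)$ by $\hat\gamma_t(i)=\min\{1-n_t(i)/m_t(i),\gamma\}$. Its estimate of $v_i$ is a product of two estimates, but it is also a maximum of two averages:
$$\hat v_t(i)=(1-\hat\gamma_t(i))\frac{Y_t(i)}{n_t(i)}=\max\left\{\frac{Y_t(i)}{m_t(i)},\ (1-\gamma)\frac{Y_t(i)}{n_t(i)}\right\}.\tag{1}$$
After pulling each arm once, the algorithm pulls an arm with the largest score
$$U_t(i)=\frac{\hat v_t(i)}{\hat\mu^c_t(i)}+\varphi(\alpha_t(i)),\qquad \alpha_t(i)=\sqrt{\frac{\log(t-1)}{n_t(i)}},\qquad \varphi(x)=\frac{(1+1/\sigma)x}{\sigma-x}.$$

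We set $U_t(i)=+\infty$ if $n_t(i)=0$ or $\alpha_t(i)\ge\sigma$. In these cases the printed bonus is undefined or negative, and [1] does not treat them. Section VI shows that keeping the negative bonus can cause linear regret.

To state the bound claimed in [1], let
$$Z(x)=\left(\frac{2+2/\sigma+x}{x\sigma}\right)^2,\qquad \zeta_i=Z(\Delta_i),\qquad \psi_i=2+\frac{2\pi^2}{3}.$$
Let $\zeta$ and $\psi$ be the sums of $\zeta_i$ and $\psi_i$ over $i\ne i^*$, and put
$$M=\frac{2B+2}{\mu^c(i^*)}+2\zeta\log(2\zeta)+2\psi,\qquad M'=\frac{B+1}{\mu^c(i^*)}+\zeta\log M+\psi,$$
$$\nu=\sum_{i:\,v_i<v_{i^*}}\zeta_i\big(\mu^r(i^*)-\mu^r(i)\big),\qquad \Omega=(1-\gamma)\sum_{i\ne i^*}\psi_i\big(\mu^r(i)-\mu^r(i^*)\big).$$
Theorem 2 of [1] claims that
$$\mathit{Regret}(B)\le\Omega+(1-\gamma)\left[\nu\log M'+\frac{\mu^r(i^*)}{\mu^c(i^*)}\big(\zeta\log M+\psi+\mu^c(i^*)+1\big)\right].\tag{2}$$

## V. Regret Analysis

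Theorem 1 reduces regret to pull counts, and Lemma 1 controls empirical averages. Theorem 2 is the corrected bound, and Corollary 1 compares it with (2). We quote two classical inequalities:

- *Hoeffding's lemma* [11]: if $X\in[0,1]$, then $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real $\lambda$.
- *Ville's inequality* [12]: a nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$.

**Theorem 1.** *Every pulling algorithm satisfies*
$$\sum_i\mu^c(i)\,\mathbb EN_i\le B+1,\qquad \mathit{Regret}(B)\le\rho+\sum_{i\ne i^*}\mu^c(i)\Delta_i\,\mathbb EN_i.\tag{3}$$
*In particular, $H\le(B+1)/\sigma$.*

*Proof.* The event $\{t\le\tau,\ a_t=i\}$ is decided before the cost of round $t$ is drawn. Hence $\sum_i\mu^c(i)\mathbb EN_i$ is the expected total cost, which lies in $[B,B+1]$. Omitting the last pull loses at most $\max_iv_i\le\rho$. Therefore
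$$\mathit{Regret}(B)\le\rho\sum_i\mu^c(i)\mathbb EN_i-\sum_iv_i\mathbb EN_i+\rho,$$
and $\rho\mu^c(i)-v_i=\mu^c(i)\Delta_i$. ∎

**Lemma 1.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$. Call an integer $s>25$ exceptional if, for some $k\le s$, the average of the first $k$ terms exceeds $\mathbb EX_1+\sqrt{(\log s)/k}$. The expected number of exceptional integers is less than $6/5$. The same holds for downward deviations.*

*Proof.* Let $S_k=\sum_{l\le k}(X_l-\mathbb EX_1)$ and $a,b>0$. By Hoeffding's lemma, $e^{8b(S_k-bk)}$ is a supermartingale. Ville's inequality gives $P(\exists k:S_k\ge a+bk)\le e^{-8ab}$.

For $y^2\le k\le9y^2$, concavity gives $\sqrt k\ge 3y/4+k/(4y)$. So the probability that $S_k>\sqrt{k\log s}$ for some $k$ in this range is at most $s^{-3/2}$. The ranges with $y=3^j$ and $9^j<s$ cover $[1,s]$. The expected number of exceptional integers is thus at most
$$\sum_{j\ge0}\ \sum_{s>\max\{25,9^j\}}s^{-3/2}\le\sum_{j\ge0}\frac2{\max\{5,3^j\}}=\frac{17}{15}.$$
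For downward deviations, replace $X_l$ by $1-X_l$. ∎

We next quantify how long the rewards of the optimal arm take. Let $D\ge0$ be an integer and $\eta\in[0,1]$, with $\eta>0$ if $D>0$. Call $(D,\eta)$ *admissible* if
$$\max\{P_{i^*}(d\le D),\,1-\gamma\}\ge1-\gamma(i^*)-\eta,\qquad g_i:=\Delta_i-\frac{2\eta}{\mu^c(i^*)}>0\quad(i\ne i^*).\tag{4}$$
Every instance has an admissible pair, for example $D=T$ with a small $\eta$. Put $\Lambda=(D/\eta)(1+\log(D/\eta))$ if $D>0$, and $\Lambda=0$ if $D=0$.

**Theorem 2.** *For every admissible $(D,\eta)$ and every $i\ne i^*$, BD-UCB satisfies*
$$\kappa(i)\,\mathbb EN_i\le Z(g_i)\log H+7+\Lambda.\tag{5}$$
*Consequently,*
$$\mathit{Regret}(B)\le\rho+\sum_{i\ne i^*}\frac{\mu^c(i)\Delta_i}{\kappa(i)}\left(Z(g_i)\log\frac{B+1}\sigma+7+\Lambda\right).\tag{6}$$

*Proof.* By Theorem 1, it suffices to prove (5). Fix $i\ne i^*$ and write $z=Z(g_i)$. The definition of $Z$ gives $z^{-1/2}<\sigma$ and $\varphi(z^{-1/2})=g_i/2$. Since $g_i\le1/\sigma$, it also gives $z\ge25$. For $0\le v\le1$, $c\ge\sigma$ and $0\le\alpha<\sigma$, we have
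$$\left|\frac{v\pm\alpha}{c\mp\alpha}-\frac vc\right|=\frac{(1+v/c)\,\alpha}{c\mp\alpha}\le\varphi(\alpha).\tag{7}$$

*Step 1: Few rounds are bad.* Apply Lemma 1 to five sequences, in the indicated directions:

1. the values $r\,\mathbb I\{d\le T\}$ of arm $i$, in pull order (upward);
2. the rewards of arm $i$, in arrival order (upward);
3. the costs of arm $i$ (downward);
4. the costs of arm $i^*$ (upward);
5. the values $r\,\mathbb I\{d\le D\}$ of arm $i^*$ in pull order if $P_{i^*}(d\le D)\ge1-\gamma$, and otherwise its rewards in arrival order (downward).

Simultaneous arrivals are ordered by pull time, and finite sequences are extended by independent copies. The arrival sequences are i.i.d., because the pull that supplies the next arrival is determined without looking at any unobserved reward value.

Let $Q_t$ count the pulls of $i^*$ in the $D$ rounds before $t$. Call $t$ *crowded* if $Q_t>\eta\,m_t(i^*)$. No round is crowded if $D=0$. If $D>0$, a crowded round has $m_t(i^*)<D/\eta$. The $k$th pull of $i^*$ contributes to $Q_t$ in $D$ rounds, in each of which $m_t(i^*)\ge k$. So the number of crowded rounds is at most
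$$\sum_{t\text{ crowded}}\frac{Q_t}{\eta\,m_t(i^*)}\le\frac D\eta\sum_{1\le k<D/\eta}\frac1k\le\Lambda .$$

Call $t$ *bad* if it is crowded or if $t-1$ is exceptional for one of the five sequences. The expected number of bad rounds is at most $6+\Lambda$.

*Step 2: If $t\le\tau$ is not bad and $n_t(i)>z\log\tau$, then $a_t\ne i$.* Here $t-1>25$, and initialization is over. For $j\in\{i,i^*\}$ we have $n_t(j)\le m_t(j)\le t-1$. Thus, in each listed sequence of arm $j$, the average of the first $n_t(j)$ or $m_t(j)$ terms deviates by at most $\alpha_t(j)$ in the indicated direction.

First take arm $i$, with $\alpha=\alpha_t(i)<z^{-1/2}$. Every observed reward has delay at most $T$, and $1-\gamma\le1-\gamma(i)$. Sequences 1 and 2 therefore bound both entries of the maximum in (1) by $v_i+\alpha$. Sequence 3 and (7) give
$$U_t(i)\le\frac{v_i}{\mu^c(i)}+2\varphi(\alpha)<\rho-\Delta_i+g_i=\frac{v_{i^*}-2\eta}{\mu^c(i^*)}.$$

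Now take arm $i^*$, with $\alpha=\alpha_t(i^*)$. We may assume that its score is finite. We claim that
$$\hat v_t(i^*)\ge v_{i^*}-2\eta-\alpha .$$
In the first case of sequence 5, at most $Q_t\le\eta\,m_t(i^*)$ rewards with delay at most $D$ are still outstanding. The first entry of (1) is then at least $P_{i^*}(d\le D)\mu^r(i^*)-\alpha-\eta$. In the other case, the second entry is at least $(1-\gamma)\mu^r(i^*)-\alpha$. Either way, (4) proves the claim.

Since $g_i>0$, we have $v_{i^*}-2\eta>0$. Sequence 4 and (7) now give
$$U_t(i^*)\ge\frac{v_{i^*}-2\eta}{\mu^c(i^*)}>U_t(i).$$

*Step 3: Count the instant returns.* Let $N_i^0$ be the number of pulls of arm $i$ with delay zero. Each pull is chosen before its delay is drawn, so
$$\mathbb EN_i^0=\kappa(i)\,\mathbb EN_i.\tag{8}$$
The values of $n_t(i)$ at these pulls are distinct, since an instant reward is counted before the next pull. At most $1+z\log\tau$ of these pulls therefore have $n_t(i)\le z\log\tau$. By Step 2, all the others occur in bad rounds. Hence
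$$\mathbb EN_i^0\le1+z\,\mathbb E\log\tau+6+\Lambda.$$
Jensen's inequality and (8) give (5). ∎

Theorem 2 gives $O(\log B)$ regret when the distributions are fixed and $B,T\to\infty$, provided that the limiting instance has a unique optimal arm. Indeed, fix a small $\eta$ and choose $D$ with $P_{i^*}(D<d<\infty)\le\eta$. This one pair is admissible for all large $B$, and each $g_i$ stays bounded away from zero.

**Corollary 1.**

*(a) Suppose that $\gamma(i^*)=\gamma$ or $\kappa(i^*)+\gamma(i^*)=1$. With $\bar\zeta=\zeta/\kappa$ and $\bar\psi=\psi/\kappa$,*
$$\mathit{Regret}(B)\le\rho\left(\bar\zeta\log\left(\frac{2B+2}{\mu^c(i^*)}+2\bar\zeta\log(2\bar\zeta)+2\bar\psi\right)+\bar\psi\right).\tag{9}$$

*(b) Inequality (2) holds exactly as stated when $\kappa=1$ and $\gamma=0$. It also holds when every arm satisfies $\gamma(i)=\gamma$ and $\mu^c(i)\Delta_i\le\frac23\kappa(i)\rho$.*

*Proof.* (a) The pair $(0,0)$ is admissible, so (3) and (5) give
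$$H\le\frac{B+1}{\mu^c(i^*)}+\bar\zeta\log H+\bar\psi .$$
The inequality $\log x\le x$ gives $\bar\zeta\log H\le H/2+\bar\zeta\log(2\bar\zeta)$. Thus $H$ is at most the argument of the outer logarithm in (9). Now insert (5) into (3), and use $\mu^c(i)\Delta_i\le\rho$ and $1+7(K-1)/\kappa\le\bar\psi$.

(b) In both cases $\mathit{Regret}(B)\le\rho(\zeta\log M+\psi)$. In the first case this is (9). In the second it follows from (6) with $D=\eta=0$, because $M\ge\max\{B+1,\sigma^{-2}\}$ implies $(B+1)/\sigma\le M^{3/2}$.

In both cases all $\gamma(i)$ equal $\gamma$. Hence $\rho=(1-\gamma)\mu^r(i^*)/\mu^c(i^*)$, and the sum defining $\nu$ runs over exactly the arms that contribute negatively to $\Omega$. Since $\zeta_i\log M'\ge25>\psi_i$, we have $\Omega+(1-\gamma)\nu\log M'\ge0$. This proves (2). ∎

By (3), no policy earns more than $\rho(B+1)$ in expectation. Measuring regret against the best policy therefore adds at most $\rho$. Part (b) still holds for that benchmark, since its proof did not use the final $+1$ in (2).

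## VI. Counterexamples

All examples have unit costs, $\sigma=1$, an integer budget $B$, and $T=B^2$. This is the deadline rule used in the simulations of [1]. Exactly $B$ pulls are made, and $\mathit{Regret}(B)=\sum_i\Delta_i\mathbb EN_i$.

### A. No Algorithm Satisfies the Original Bound

**Proposition 1.** *Let $B\ge3$ and $1\le L\le B$ be integers. For every algorithm, there is a two-armed instance with $\kappa=\gamma=1/2$, and all finite delays at most $L$, on which $\mathit{Regret}(B)\ge L/4$. For $L=B=2000$, this instance violates (2).*

*Proof.* Both arms always have reward $1$, and each has delay zero with probability $1/2$. Otherwise the delay is $L$ for the good arm and $\infty$ for the bad arm. Every reward of the good arm arrives by the deadline, and the gap is $1/2$.

The first $L$ choices have the same law whichever arm is good. Some arm receives at least $L/2$ of them in expectation. In the instance where that arm is bad, the regret is at least $L/4$.

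Here $\nu=\Omega=0$, $\zeta=81$ and $M<2B+844$. The right side of (2) is less than
$$\tfrac12\big(81\log(2B+844)+11\big).$$
For $L=B=2000$, this is below $350$, while the regret is at least $500$. ∎

The costs are deterministic, so Corollary 1 of [1] fails as well. The faulty step is Equation 20 of [1], which treats $\hat v_t(i)$ as an average of independent variables with mean $v_i$. For the good arm with $L=B$, it concentrates near $1/2$, although $v_i=1$.

On these instances, Theorem 2 with $(D,\eta)=(L,1/8)$ gives $O(\log B+L\log(2L))$. Its additive dependence on the delay is therefore necessary, up to a logarithmic factor.

### B. The Other Corrections

*1) The factor $1-\gamma$ must be replaced.* Take an instance with no delays. Every $\gamma\in[0,1)$ is a valid input, and the run does not depend on it. Initialization alone incurs regret $\sum_i\Delta_i>0$, whereas the right side of (2) tends to zero as $\gamma\to1$. Bound (9) has the factor $1-\gamma(i^*)$ instead, inside $\rho$.

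*2) The factor $1/\kappa$ is needed for BD-UCB.* Let $B\ge25$ and $\gamma=0$. Arm 1 pays $1$ instantly. Arm 2 pays $0$, with delay zero with probability $\kappa$ and delay $B$ otherwise.

If $N_2^0\le\frac12\log B$, then arm 2 has infinite score whenever $t-1\ge\sqrt B$. Arm 1 is pulled with infinite score at most $1+\log B$ times. In this case $N_2\ge B-\sqrt B-\log B-2\ge B/2$. So in every case,
$$N_2+N_2^0/\kappa\ge\tfrac12\min\{B,\kappa^{-1}\log B\}.$$
Taking expectations and using (8) gives $\mathit{Regret}(B)\ge\frac14\min\{B,\kappa^{-1}\log B\}$.

*3) Negative bonuses must be excluded.* Suppose the formula for $\varphi$ is used even when it is negative. Take three undelayed arms with rewards Bernoulli$(3/4)$, $1/2$ and $0$. With probability $1/4$, the first reward of arm 1 is zero. Arm 2 is then chosen at round 4, since the three bonuses are equal.

From round 5 on, arm 2 has $n_t(2)=t-3>\log(t-1)$ and a positive score. The other arms have one sample each and bonuses below $-2$, so they are never pulled again. The regret is at least $(B-3)/16$.

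## VII. Conclusion

The regret bound of [1] does not hold throughout its model, for BD-UCB or for any other algorithm. A corrected bound follows from an expected-cost identity, one concentration lemma and a count of instant returns. It is logarithmic in the budget for fixed distributions, and it implies the original inequality in the cases of Corollary 1(b). We have not determined whether the logarithm in the delay term $\Lambda$ can be removed.
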